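# A Sharp Measurement Threshold for Very Sparse Gaussian Mixtures with Balanced CS-LDPC Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baron, Sarvotham, and Baraniuk measure two-state mixture Gaussian signals with sparse $\{0,\pm1\}$ matrices and decode them by belief propagation (CS-BP). We determine how many measurements this requires when the sparsity rate $S=K/N$ tends to zero and the ratio of the two variances is $S^\alpha$, with $\alpha>1$. Let $w=(\alpha+1)/(\alpha-1)$ and fix a column weight $R>w+1$. Among balanced matrices, whose rows are at most slightly heavier than those of a regular matrix, there is a sharp threshold at $\beta^*(R,w)K$ measurements. Below it, every matrix and decoder loses a constant fraction of the signal energy. Above it, for large $N$, a constant number of CS-BP iterations with exact messages on a spatially coupled matrix gives any prescribed relative mean square error. The constant $\beta^*(R,w)$ tends to $w$ as $R$ grows. When $w$ is an integer, it has a closed form, and irregular matrices of average column weight $R$ cannot lower it.

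## 1 Introduction

Signals are seldom exactly sparse. In compressive sensing (CS), their many small coefficients leak into every measurement and limit what it reveals about the few large ones. A sparse encoding matrix adds a second limit, because each large coefficient appears in only a few measurements. This paper computes the combined cost of the two.

### 1.1 Bayesian CS with sparse matrices

Baron, Sarvotham, and Baraniuk [1] encode a length-$N$ signal with about $K$ large coefficients as $y=\Phi x$. Here $\Phi$ is a sparse $M\times N$ matrix with entries in $\{0,\pm1\}$, called a *CS-LDPC matrix*. For CS-BP they recommend $O(K\log N)$ measurements, column weight $O(\log N)$, and $O(\log N)$ iterations.

Their theorem is an $\ell_\infty$ guarantee for a median decoder, while the mean square error of CS-BP is studied by simulation. They leave open how CS-BP compares with information theoretic limits. They also expect irregular matrices to save measurements.

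### 1.2 Known limits

**Dense matrices:** At a fixed sparsity rate and vanishing noise, the optimal measurement rate is the information dimension [2], and spatially coupled matrices attain it efficiently [3]. Barbier et al. [4] study the two-state mixture with Gaussian matrices by the replica method. Guo and Davies [5] give distortion bounds for arbitrary matrices. These results do not account for column weight.

**Sparse matrices:** Guo, Baron, and Shamai [6] treat sparse matrices whose weights grow. Wang et al. [7] give necessary conditions for support recovery with a random sparse ensemble. Chaabouni and Gamarnik [8] identify a threshold for binary signals when each measurement contains a growing number of large coefficients. For bounded weights, verification decoding has been analyzed for strictly sparse signals [9, 10]. We know of no matching bounds for approximately sparse signals at bounded column weight.

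### 1.3 Contributions

All results concern $\{0,\pm1\}$ matrices and mean square error, in the limit $S\to0$ with variance ratio $S^\alpha$, $\alpha>1$.

**A sharp threshold:** For column weight $R>w+1$, Theorem 1 gives a lower bound that holds for every balanced matrix, whatever its signs or short cycles. Theorem 2 shows that CS-BP with exact messages attains it. Under this error criterion, all three logarithmic factors above become constants, and the constant in $M$ is optimal. Theorem 3 extends the lower bound to irregular matrices when $w$ is an integer.

**Sources of the methods:** The recursion defining the threshold comes from load balancing on locally tree-like graphs [11–14]. We show that it governs the estimation problem, and that it bounds balanced graphs with arbitrary cycles. The latter step adapts the interpolation method [15, 16]. Our treatment of spatial coupling follows the potential function argument [17, 18]; Walzer [19] applied coupling to integer load balancing. Our auxiliary decoder is a noisy, weighted relative of list message passing [20].

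Section 2 gives the model, Section 3 the lower bound, and Section 4 the decoding guarantee. Section 5 lists numerical values, Section 6 treats irregular matrices, and Section 7 concludes. Proofs are in the Appendix.

## 2 Mixture Gaussian signal model

The states $Q_i$ are iid Bernoulli with mean $S=K/N$. Given the states, the coefficients $X_i\sim\mathcal N(0,\sigma_{Q_i}^2)$ are independent. The decoder observes $Y=\Phi X$, and its *relative error* is
$$D=\frac{\mathbb E\|X-\widehat X\|_2^2}{K\sigma_1^2}.$$
Throughout, $\alpha>1$ is fixed and
$$\frac{\sigma_0^2}{\sigma_1^2}=S^\alpha,\qquad w=\frac{\alpha+1}{\alpha-1},\qquad \epsilon=S^{(\alpha-1)/2},\qquad \ell=\ln\frac1\epsilon .$$
The $O(K\log N)$ guarantee in [1] assumes $S=\Omega(\sigma_0^2/\sigma_1^2)$, which here means $\alpha\ge1$.

To interpret $w$, consider a row of weight about $1/S$. The small coefficients perturb its measurement by about $\epsilon\sigma_1$, so it conveys about $\ell$ nats. Call this one unit. The value of a large coefficient costs one unit. Its location costs $w-1$ units, because $S=\epsilon^{w-1}$. Each large coefficient must therefore draw $w$ units from its own measurements.

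## 3 Sparse encoding

**Balanced matrices:** We call $\Phi\in\{0,\pm1\}^{M\times N}$ *$(R,\eta)$-balanced* if each column has at most $R$ nonzero entries and each row has at most $(1+\eta)RN/M$. Every matrix with constant column weight $R$ and constant row weight is $(R,0)$-balanced.

**The threshold:** Fix an integer $R>w+1$ and a real $d>0$, which will be the mean number of large coefficients per row. Consider the recursion
$$u=\Big(w-\sum_{j=1}^{R-1}\xi_j\Big)_+,\qquad \xi=(1-Z)_+,\qquad Z=\sum_{j=1}^{\mathrm{Poisson}(d)}u_j, \tag{1}$$
with independent variables in each sum. Here $\xi$ is the capacity that a measurement can spare, and $u$ is the demand that a coefficient has left.

Write $U\pi$ for the law of $u$ when $\xi_j\sim\pi$, and $\Xi\mu$ for the law of $\xi$ when $u_j\sim\mu$. A *fixed point* satisfies $\mu=U\pi$ and $\pi=\Xi\mu$. It is *trivial* if $\xi\equiv1$ and $u\equiv0$. Its *potential* is
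$$P=\frac wR\Pr(\xi_1+\dots+\xi_R<w)-\frac1d\Pr(Z>1). \tag{2}$$
Define
$$d^*=\inf\{d:\text{some fixed point has }P>0\},\qquad \beta^*(R,w)=R/d^*.$$
The Appendix shows that $w\le\beta^*(R,w)<\infty$.

**Theorem 1.** *Let $R>w+1$ and $0<\beta<\beta^*(R,w)$. There are $\eta,c,S_0>0$ such that, for all $S<S_0$ and all $N$, every decoder for every $(R,\eta)$-balanced matrix with $M\le\beta K$ has $D\ge c$.*

The proof finds a set of measurements that fully contains more large coefficients than it can describe.

## 4 CS-BP decoding of approximately sparse signals

We consider CS-BP with exact messages and no damping. It starts from the prior and outputs the means of its marginals after $t$ iterations.

**Theorem 2.** *Let $R>w+1$, $\beta>\beta^*(R,w)$, and $\eta>0$. There are $t,C,S_0$ such that, for all $S<S_0$ and $N\ge S^{-C}$, some $(R,\eta)$-balanced matrix with $M\le\beta K$ gives $D\le\eta$ after $t$ iterations of CS-BP.*

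**Encoding matrix:** Rows and columns are arranged along a line, and each column meets only nearby rows. Rows near the ends are lighter, and decoding spreads inward from them. Encoding takes at most $RN$ additions.

**Message passing:** On a tree, CS-BP computes the conditional mean given the nearby measurements. It therefore suffices to exhibit one good local estimator. Ours scores each candidate value by a version of (1). The true value receives at least the score predicted by (1). A false value receives score $x$ with probability at most about $\epsilon^x$.

## 5 Numerical results

For integer $w$, Theorem 3 below gives
$$\beta^*(R,w)=\sup_{0<b<1}\frac{\mathbb E\,(w-\mathrm{Bin}(R,b))_+}{1-b+b\ln b}. \tag{3}$$
This is the reciprocal of Lelarge's $(w,1)$-orientability threshold for random $R$-uniform hypergraphs [14]. Rounded values follow.

| | $R=4$ | $R=5$ | $R=6$ | $R=7$ | $R=8$ | $R\to\infty$ |
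|---|---|---|---|---|---|---|
| $\alpha=3,\ w=2$ | 2.63 | 2.26 | 2.13 | 2.07 | 2.04 | 2 |
| $\alpha=2,\ w=3$ | – | 4.72 | 3.82 | 3.47 | 3.29 | 3 |

Counting only the measurements that contain a large coefficient gives the weaker condition $\beta(1-e^{-R/\beta})\ge w$. This yields 2.51 and 4.44 in place of 2.63 and 4.72.

The decoding example in [1] has $\alpha=2$, $R=8$, and $M=4K$, against the limiting value $3.29K$. This comparison is only indicative, because that example has $S=0.1$.

## 6 Variations

**Irregular CS-LDPC matrices:** We now allow arbitrary row and column weights, and write $\bar R$ for the average column weight.

**Theorem 3.**

*(a) For any $\alpha>1$, a sequence of $\{0,\pm1\}$ matrices and decoders with $S\to0$, $\bar R\le S^{-o(1)}$, and $D\to0$ has $\liminf M/K\ge w$. Moreover, $\beta^*(R,w)\to w$ as $R\to\infty$.*

*(b) Let $w\ge2$ and $R\ge w+2$ be integers. Then (3) holds, and the conclusion of Theorem 1 holds for all $\{0,\pm1\}$ matrices with $\bar R\le R$.*

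By part (a), the best measurement ratio over all bounded column weights is $(\alpha+1)/(\alpha-1)$. By part (b), irregularity cannot improve on the matrices of Theorem 2 at equal encoding cost when $\alpha\in\{3,2,\frac53,\frac32,\dots\}$.

## 7 Discussion

In the regime studied here, no decoder has a better threshold on balanced CS-LDPC matrices than CS-BP has on coupled ones.

We have not proved Theorem 3(b) for noninteger $w$, and we do not find the threshold for $\alpha=1$ or $R\le w+1$. The lower bounds use the integrality of the matrix, so they do not cover arbitrary real entries. Theorem 2 controls mean square error, whereas the theorem in [1] controls every coefficient. It also assumes exact messages, whose representation can be very large. The sampled and reduced messages used in [1] need a separate analysis.

## Appendix

**Outline of proofs:** Lemma 1 shows that overloaded sets of measurements force an estimation error. Lemma 2 describes the fixed points of (1), and Lemma 3 uses them to bound the overload. Lemmas 4 and 5 analyze decoding on the coupled matrix.

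Take $S\le1/2$ and rescale so that $\sigma_1^2-\sigma_0^2=1$. Then $1\le\sigma_1^2\le2$ and $S\epsilon^2\le\sigma_0^2\le2S\epsilon^2$. Let $I=\{i:Q_i=1\}$ be the set of *active* coefficients. Write $X=B+\sigma_0G$, where $B$ is standard Gaussian on $I$ and zero elsewhere, and $G$ is an independent standard Gaussian vector. The supports of column $i$ and row $c$ are $\partial i$ and $\partial c$.

For a multiset $\mathcal H$ of sets of rows, called *edges*, define the *excess*
$$\mathrm{ex}(\mathcal H)=\max_{\Gamma\subseteq\{1,\dots,M\}}\big(w\,\#\{e\in\mathcal H:e\subseteq\Gamma\}-|\Gamma|\big).$$
We write $\mathrm{ex}(I)$ for the excess of $(\partial i)_{i\in I}$.

### A. Excess forces error

**Lemma 1.** *Let $\Phi$ have entries in $\{0,\pm1\}$, and let $\mathcal E=\mathbb E\|X-\mathbb E[X|Y]\|^2$. For $0<\theta<1$ and an absolute constant $C$,*
$$\mathbb E\,\mathrm{ex}(I)\le w\Big(2\theta K+\frac{\mathcal E}{\theta^2}\Big)+\frac{C(K+M)\big(\theta^{-2}+\ln(1+\bar R)\big)}{\ell}.$$

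*Proof.* We bound both sides of the mutual information identity
$$\mathsf I(B;Y)=\mathsf I(Q;Y)+\mathsf I(B;Y|Q).$$
A random set of columns with expected size $k$ has entropy at most
$$k\ln(eN/k)\le k(w-1)\ell+K. \tag{4}$$

**Upper bound on $\mathsf I(B;Y)$:** Let $\Gamma$ attain $\mathrm{ex}(I)$, and let $F=\{i\in I:\partial i\not\subseteq\Gamma\}$. Then $w|F|+|\Gamma|=w|I|-\mathrm{ex}(I)$.

Observing $Y$ is equivalent to observing $\Pi B+\sigma_0\Pi G$, where $\Pi=\Phi^+\Phi$ projects onto the row space. Given $(\Gamma,F)$, the vector $\Phi B$ lies in a known subspace of dimension at most $|\Gamma|+|F|$. Hence so does $\Pi B$. Also $\mathbb E\|\Pi B\|^2\le SM$.

A Gaussian channel of dimension $k$ and input energy $p$ carries at most
$$\frac k2\ln\Big(1+\frac p{k\sigma_0^2}\Big)\le k\ell+\frac{\epsilon^2p}{2\sigma_0^2}$$
nats. Average this over $(\Gamma,F)$. Then add $H(\Gamma)\le M\ln2$ and the bound (4) for $H(F)$. This gives
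$$\mathsf I(B;Y)\le\big(wK-\mathbb E\,\mathrm{ex}(I)\big)\ell+K+2M. \tag{5}$$

**Lower bound on $\mathsf I(B;Y|Q)$:** Fix $I$, and let $r$ be the rank of the active columns $\Phi_I$. Choose a set $A$ of $r$ rows on which they have rank $r$. The determinant of $\Phi_{A,I}\Phi_{A,I}^T$ is a positive integer. By Hadamard's inequality, these rows alone carry at least
$$\frac12\ln\frac{\det(\Phi_{A,I}\Phi_{A,I}^T)}{\det(\sigma_0^2\Phi_A\Phi_A^T)}\ge r\ell-\frac12\sum_c\ln(1+2S|\partial c|)$$
nats. By concavity, the subtracted term is at most $\frac M2\ln(1+\bar R)+K$.

Even given $Q$ and $G$, the component of $B$ in $\ker\Phi_I$ is independent of $Y$. Thus $\mathcal E\ge K-\mathbb Er$, and
$$\mathsf I(B;Y|Q)\ge(K-\mathcal E)\ell-\tfrac M2\ln(1+\bar R)-K. \tag{6}$$

**Lower bound on $\mathsf I(Q;Y)$:** Let $\widehat I=\{i:|\mathbb E[X_i|Y]|>\theta\}$. Since $\mathbb E\|X\|^2\le3K$, we have $\mathbb E|\widehat I|\le3K/\theta^2$. A coefficient in $I\setminus\widehat I$ has either $|X_i|\le2\theta$ or an estimation error above $\theta$. Hence $\mathbb E|I\setminus\widehat I|\le2\theta K+\mathcal E/\theta^2$.

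Given $Y$, describe $I$ by $|\widehat I|$ bits together with the set $I\setminus\widehat I$. Using (4) and $H(Q)\ge K(w-1)\ell$, we obtain
$$\mathsf I(Q;Y)\ge\big(K-2\theta K-\mathcal E/\theta^2\big)(w-1)\ell-4K/\theta^2. \tag{7}$$
Combining (5)–(7) proves the lemma. $\square$

Choosing $\theta$ small gives the form that we use:

$(\ast)$ *If $S\to0$, $M=O(K)$, $\bar R\le S^{-o(1)}$, and $\mathbb E\,\mathrm{ex}(I)=\Omega(K)$, then every decoder has $D=\Omega(1)$.*

### B. Fixed points

For laws $\pi$ on $[0,1]$ and $\mu$ on $[0,w]$, put
$$a(\pi)=\frac1R\,\mathbb E\Big(w-\sum_{j=1}^R\xi_j\Big)_+,\qquad g(\mu)=\frac1d\,\mathbb E(Z-1)_+,\qquad\langle\mu,\pi\rangle=\mathbb E(u-\xi)_+,$$
with $u$ and $\xi$ independent. Define $P(\pi,\mu)=a(\pi)+g(\mu)-\langle\mu,\pi\rangle$.

At a fixed point, symmetry and the Poisson identity $\mathbb E[Z\phi(Z)]=d\,\mathbb E[u\phi(Z+u)]$ give
$$a=\tfrac wR\Pr\Big(\sum_{j=1}^R\xi_j<w\Big)-\mathbb E[\xi1_{\xi<u}],\qquad g=\mathbb E[u1_{\xi<u}]-\tfrac1d\Pr(Z>1).$$
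So the definition agrees with (2).

All these functionals and both maps $U,\Xi$ are weakly continuous. The maps reverse the stochastic order $\preceq$. Extending the pairing bilinearly, we have
$$\begin{aligned}a(\pi')-a(\pi)&\ge\langle U\pi,\pi'-\pi\rangle&&\text{if }\pi'\preceq\pi,\\ g(\mu')-g(\mu)&\ge\langle\mu'-\mu,\Xi\mu\rangle&&\text{if }\mu'\succeq\mu.\end{aligned} \tag{8}$$
To verify (8), couple the summands monotonically. For convex $\phi$ and $\delta_j\ge0$,
$$\phi\Big(z+\sum_j\delta_j\Big)-\phi(z)\ge\sum_j\big(\phi(z+\delta_j)-\phi(z)\big).$$
This gives the first line. The second follows in the same way, using Mecke's formula [21] and the identity $(Z+u-1)_+-(Z-1)_+=(u-(1-Z)_+)_+$.

**Lemma 2.** *Let $R>w+1$. For each $d$, the nontrivial fixed points form a compact set, and $d^*>0$. If $d<d^*$, they all have $P<0$. If $d>d^*$, one has $P>0$.*

*Proof.* Let $\gamma=R-1-w>0$. At a fixed point, set $r_k=\Pr(1-\xi>k\gamma)$. We have $1-\xi\le\sum_ju_j$, where
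$$u_j=\Big(\sum_{l=1}^{R-1}(1-\xi_{jl})-\gamma\Big)_+.$$
For $1-\xi$ to exceed $k\gamma$, either two of the $\xi_{jl}$ must be below 1, or one must satisfy $1-\xi_{jl}>(k+1)\gamma$. Therefore $r_k\le C(r_{k+1}+r_0^2)$, with $C$ bounded for bounded $d$.

Since $r_k=0$ when $k\gamma\ge1$, we get $r_0\le C'r_0^2$. Thus $r_0\ge1/C'$ at a nontrivial fixed point. On the other hand,
$$r_0\le d\Pr(u>0)\le dR\,\mathbb E(1-\xi)/\gamma.$$
So nontrivial fixed points do not exist for small $d$, and they cannot accumulate at the trivial one. This proves the first two claims.

Now suppose that $(\pi,\mu)$ is a nontrivial fixed point at $d_1$ with $P\ge0$. We show that every $d>d_1$ has a fixed point with $P>0$, which proves the remaining claims.

Nontriviality gives $\Pr(\xi=0)>0$, and hence $a(\pi)>0$. Put $\vartheta=d_1/d$, $\pi_0=\pi$, and $\mu_0=\vartheta\mu+(1-\vartheta)\delta_0$. At parameter $d$ we have $\Xi\mu_0=\pi_0$ and
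$$P(\pi_0,\mu_0)\ge(1-\vartheta)a(\pi)>0.$$
Iterate $\mu_{k+1}=U\pi_k$ and $\pi_{k+1}=\Xi\mu_{k+1}$. Since $\mu_1\succeq\mu_0$, both sequences are monotone. By (8), neither update decreases $P$. The limit is the required fixed point. $\square$

### C. Excess of an arbitrary Poisson hypergraph

We use three facts about a Poisson process $\mathcal N$ of finite intensity $\nu$ [21, Chapters 4, 19, 20].

- *Mecke's formula:* $\mathbb E\sum_{x\in\mathcal N}F(x,\mathcal N)=\int\mathbb EF(x,\mathcal N+x)\,\nu(dx)$.
- *Differentiation:* If $F$ has bounded increments, the derivative of $\mathbb EF$ along an affine path of intensities is $\int\mathbb E[F(\mathcal N+x)-F(\mathcal N)]\,\dot\nu(dx)$.
- *Harris' inequality:* Bounded increasing functions of $\mathcal N$ are nonnegatively correlated.

**Lemma 3.** *Let $\mathcal H$ contain each edge $e$ an independent $\mathrm{Poisson}(\lambda_e)$ number of times, and let $\lambda=\sum_e\lambda_e$.*

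*(a) Suppose that all edges have size at most $R$, and that $\sum_{e\ni c}\lambda_e\le d$ for every row $c$. Then every fixed point of (1) satisfies*
$$\mathbb E\,\mathrm{ex}(\mathcal H)\ge w\lambda\Pr(\xi_1+\dots+\xi_R<w)-M\Pr(Z>1).$$

*(b) Suppose instead that $w$ is an integer and $\sum_e\lambda_e|e|\le R\lambda$. Then, for $0<b<1$,*
$$\mathbb E\,\mathrm{ex}(\mathcal H)\ge\lambda\,\mathbb E(w-\mathrm{Bin}(R,b))_+-M(1-b+b\ln b).$$

*Proof.* We enlarge the model by *pins*. A pin has a row and a size $s\in[0,1]$. Let $h_c$ be the total size of the pins at row $c$, and define
$$f(\Gamma)=w\,\#\{e\in\mathcal H:e\subseteq\Gamma\}+\sum_{c\in\Gamma}(h_c-1),\qquad \zeta_c=\max f-\max_{\Gamma\ni c}f(\Gamma).$$
The function $f$ is supermodular, and $0\le\zeta_c\le1$.

**Increments:** Adding a pin of size $s$ at $c$ raises $\max f$ by $(s-\zeta_c)_+$. The function $\max f-f$ is nonnegative and submodular, hence subadditive. Adding an edge $e$ therefore raises $\max f$ by at least $(w-\sum_{c\in e}\zeta_c)_+$.

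Neither addition increases any $\zeta_c$. To see this, let $\Gamma'$ maximize the new function $f'$, and let $\Gamma_c$ maximize $f$ among sets containing $c$. Since $f'-f$ is an increasing set function,
$$f'(\Gamma'\cup\Gamma_c)-f'(\Gamma')\ge f(\Gamma'\cup\Gamma_c)-f(\Gamma')\ge f(\Gamma_c)-f(\Gamma_c\cap\Gamma')\ge-\zeta_c.$$

Suppose now that the edges and pins form a Poisson process. For $x,y\ge0$,
$$(z-x-y)_+=\int_0^\infty1\{x\le v\}\,1\{y<z-v\}\,dv.$$
Apply Harris' inequality inside this integral, one variable at a time. It follows that
$$\mathbb E[\text{gain from adding }e]\ge\mathbb E\Big(w-\sum_{c\in e}\tilde\zeta_c\Big)_+, \tag{9}$$
where the $\tilde\zeta_c$ are independent and have the laws of the $\zeta_c$.

**Interpolation for (a):** Let $(\pi,\mu)$ be the fixed point, and put $p(u)=\pi([0,u))$. For each row, choose a law $\kappa_c$ of marks $(u,p,s)$ such that $u\sim\mu$, $p=p(u)$, and $s\in[0,1]$. These laws form a convex, weakly compact set.

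At time $\tau\in[0,1]$, give the edges intensities $\tau\lambda_e$, and give the pins at $c$ intensity $(1-\tau)d\,\kappa_c$. Define
$$V(\tau)=\min_{(\kappa_c)}\Big\{\mathbb E\max f-(1-\tau)d\sum_c\int sp\,d\kappa_c\Big\}.$$
Then $V(1)=\mathbb E\,\mathrm{ex}(\mathcal H)$. The function $V$ is Lipschitz. At almost every $\tau$, its derivative is the partial derivative of the objective at a minimizer.

At $\tau=0$, choose $\Gamma$ to consist of the rows whose marks $u$ sum to more than 1. We have $\Pr(Z+u>1)\ge p(u)$ for each $u$. Mecke's formula therefore gives
$$V(0)\ge-M\Pr(Z>1). \tag{10}$$

Fix $\tau<1$ and a minimizer. Let $q_c$ be the quantile function of $\zeta_c$, and set
$$\psi_c(p,s)=\mathbb E(s-\zeta_c)_+-sp.$$
Moving $\kappa_c$ toward another admissible law cannot decrease the objective. Hence $\kappa_c$ minimizes $\int\psi_c\,d\kappa$ among admissible laws. Comparing with the choice $s=q_c(p)$ gives
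$$\int\psi_c\,d\kappa_c\le-\Theta_c,\qquad\text{where }\ \Theta_c=\mathbb E_{u\sim\mu}\int_0^{p(u)}q_c(v)\,dv\ge0.$$
By (9) and the degree bound,
$$V'(\tau)\ge\sum_e\lambda_e\Big[\mathbb E\Big(w-\sum_{c\in e}\tilde\zeta_c\Big)_++\sum_{c\in e}\Theta_c\Big]. \tag{11}$$

Fix $e$, and pad it to size $R$ with dummy rows having $q_c=0$. Take independent uniform variables $\omega_c$ on $[0,1]$. Realize $\tilde\zeta_c=q_c(\omega_c)$, and let $\xi_c$ be the $\omega_c$-quantile of $\pi$. Let $A=\{\sum_{c\in e}\xi_c<w\}$.

Given all coordinates but $c$, the event $A$ is almost surely $\{\omega_c<p(u)\}$, where $u=(w-\sum_{c'\ne c}\xi_{c'})_+$ has law $\mu$. Therefore $\mathbb E[\tilde\zeta_c1_A]=\Theta_c$. Since $z_+\ge z1_A$, the bracket in (11) is at least $w\Pr(A)$. Integrating (11) and using (10) proves (a).

**Interpolation for (b):** Use pins of size 1, with freely chosen intensities $\nu_c\ge0$. Keep the edge intensities $\tau\lambda_e$, and set
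$$V(\tau)=\min_{\nu\ge0}\Big\{\mathbb E\max f-(1-b)\sum_c\nu_c\Big\}.$$
The minimum lies in a fixed compact set, because $\mathbb E\max f\ge\sum_c(\nu_c-1)$. We have $V(1)\le\mathbb E\,\mathrm{ex}(\mathcal H)$ and
$$V(0)=M\min_{\nu\ge0}(e^{-\nu}-1+b\nu)=-M(1-b+b\ln b).$$
Integrality gives $\zeta_c\in\{0,1\}$, so optimality in $\nu_c$ gives $\Pr(\zeta_c=1)\le b$. By (9),
$$V'(\tau)\ge\sum_e\lambda_e\phi(|e|),\qquad\phi(r)=\mathbb E(w-\mathrm{Bin}(r,b))_+.$$
The increments of $\phi$ are $-b\Pr(\mathrm{Bin}(r,b)<w)$, so $\phi$ is decreasing and convex. Jensen's inequality gives $V'\ge\lambda\phi(R)$, which proves (b). $\square$

**Passing to the signal support:** Bernoulli and Poisson variables of mean $S$ can be coupled with expected absolute difference at most $S^2$. Adding an edge raises the excess by between 0 and $w$. So if $\mathcal H$ gives each column an intensity of at most $S$, then
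$$\mathbb E\,\mathrm{ex}(I)\ge\mathbb E\,\mathrm{ex}(\mathcal H)-wSK. \tag{12}$$
Taking $\Gamma$ to contain all rows also gives
$$\mathbb E\,\mathrm{ex}(I)\ge wK-M. \tag{13}$$

**Proof of Theorem 1:** Let $d=R/\beta>d^*$, and choose a fixed point with $P>0$ by Lemma 2. Give each column intensity $M/((1+\eta)\beta N)\le S$. Every row then has total intensity at most $d$. Lemma 3(a) yields
$$\mathbb E\,\mathrm{ex}(\mathcal H)\ge M\Big[\frac{dw}{(1+\eta)R}\Pr\Big(\sum_{j=1}^R\xi_j<w\Big)-\Pr(Z>1)\Big].$$
For small $\eta$, this is at least $MdP/2$. Use (12) when $M\ge K$ and (13) when $M<K$. In both cases $\mathbb E\,\mathrm{ex}(I)=\Omega(K)$, and $(\ast)$ finishes the proof. $\square$

### D. The coupled recursion

Fix a window $W$ and a length $n$. For laws indexed by $z\in\mathbb Z$, write
$$\bar\pi_z=\frac1W\sum_{j=0}^{W-1}\pi_{z+j},\qquad\bar\mu_z=\frac1W\sum_{j=0}^{W-1}\mu_{z-j}.$$
Starting from $\pi_z^0=\delta_0$, define
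$$\mu_z^k=\begin{cases}U\bar\pi_z^k,&1\le z\le n,\\ \delta_0,&\text{otherwise},\end{cases}\qquad\pi_z^{k+1}=\Xi\bar\mu_z^k. \tag{14}$$

**Lemma 4.** *If $d<d^*$ and $W$ is large enough, then $\pi_z^k\to\delta_1$ as $k\to\infty$, for all $n$ and $z$.*

*Proof.* By monotonicity it suffices to treat $n=\infty$. The iterates are monotone in $k$, so they converge to a stationary solution $(\pi_z,\mu_z)$ of (14). Induction on $k$ shows that $\pi_z$ decreases and $\mu_z$ increases with $z$. These laws are trivial for $z\le0$. As $z\to\infty$, they converge to a fixed point $(\pi,\mu)$ of (1).

Put $\Delta\mu_z=\mu_z-\mu_{z-1}$ and $\Delta\bar\pi_z=\bar\pi_z-\bar\pi_{z-1}$. Summing (8) over $z$ gives
$$a(\pi)\ge\sum_z\langle\mu_{z-1},\Delta\bar\pi_z\rangle,$$
$$g(\mu)\ge\sum_z\langle\bar\mu_z-\bar\mu_{z-1},\pi_{z-1}\rangle=\sum_z\langle\Delta\mu_z,\bar\pi_{z-1}\rangle.$$
The rearrangement is valid because all terms are nonnegative. Subtracting the telescoping sum for $\langle\mu,\pi\rangle$ leaves
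$$P(\pi,\mu)\ge-\sum_z\langle\Delta\mu_z,\Delta\bar\pi_z\rangle.$$

Now $\Delta\bar\pi_z=(\pi_{z+W-1}-\pi_{z-1})/W$. For any law $\pi'$, the quantity $\langle\Delta\mu_z,\pi'\rangle$ lies between 0 and the difference of the means of $\mu_z$ and $\mu_{z-1}$. Hence $P(\pi,\mu)\ge-w/W$.

By Lemma 2, the potentials of nontrivial fixed points are bounded above by a negative constant. For large $W$, the limit $(\pi,\mu)$ is therefore trivial. Since $\pi_z\succeq\pi$, every $\pi_z$ equals $\delta_1$. $\square$

### E. A local decoder

**The matrix:** Let $L$ be the largest multiple of $RW^R$ that is at most $d/S$. Place $m$ rows at each of the positions $1,\dots,n+W-1$.

A column has a type $(z,\mathbf k)$, with $1\le z\le n$ and $\mathbf k\in\{0,\dots,W-1\}^R$. There are $mL/(RW^R)$ columns of each type. The $j$th entry of such a column goes to a row at position $z+k_j$.

Each row reserves $L/(RW^R)$ slots for each pair $(j,\mathbf k)$. Entries are matched bijectively to the corresponding slots. Slots that refer to columns outside positions $1,\dots,n$ stay empty. All nonzero entries equal 1.

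The *neighborhood* of a column is the ball of radius $2t$ around it in the bipartite graph.

**Lemma 5.** *Fix $d,W,n,t$. Let column $i$ have type $(z,\mathbf k)$ and a neighborhood that is a tree. Let $\rho=\Pr(\xi_1+\dots+\xi_R<R-1)$ for independent $\xi_j\sim\pi^t_{z+k_j}$. As $S\to0$, the minimum mean square error of $X_i$ given the measurements in this neighborhood is at most $(\sqrt{3\rho}+o(1))S$.*

*Proof.* Fix a large integer $T$. Put $\Lambda=\lceil\ln(1/S)\rceil$, $V_j=\lfloor B_j/\epsilon\rfloor$, and
$$\mathcal V=\{v\in\mathbb Z:\Lambda^{2t}<|v|\le\Lambda/\epsilon\}.$$
The symbol $\lesssim$ hides factors $\Lambda^{O(1)}$.

**The estimator:** Pass functions of an integer $v$ toward the root. Start from $\xi^0_{c\to j}\equiv0$, and set
$$u^k_{j\to c}(v)=\Big(w-\sum_{c'\in\partial j\setminus c}\xi^k_{c'\to j}(v)\Big)_+,\qquad\xi^{k+1}_{c\to j}(v)=\max\Big(1-\sum_{l\in J}u^k_{l\to c}(v_l)\Big)_+.$$
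The maximum runs over sets $J\subseteq\partial c\setminus j$ with $|J|\le T$ and values $v_l\in\mathcal V$ such that
$$\Big|Y_c/\epsilon-v-\sum_{l\in J}v_l\Big|\le\Lambda. \tag{15}$$
It is zero if there is no such choice. All message values lie in a finite set that does not depend on $S$.

*Accept* $v\in\mathcal V$ if $\sum_{c\in\partial i}\xi^t_{c\to i}(v)\ge R-1$. Output $\epsilon v$ for any accepted $v$, and output 0 if there is none.

**Removing the small coefficients:** Let $\mathcal G$ be the event that $|Y_c/\epsilon-(\Phi V)_c|\le\Lambda$ throughout the neighborhood. Each difference is bounded by the number of active coefficients in the row plus the magnitude of a Gaussian of variance at most $2d$. There are $S^{-O(1)}$ rows in the neighborhood. So $\Pr(\mathcal G^c)$ decays faster than every power of $S$.

Define $\hat u,\hat\xi$ by the same recursion, using $(\Phi V)_c$ in place of $Y_c/\epsilon$ and tolerance $2\Lambda$ in (15). On $\mathcal G$ we have $\hat\xi\ge\xi$. For a fixed offset $\delta$, the variable $\hat\xi^k_{c\to j}(V_j+\delta)$ depends only on the coefficients below $c$, because $V_j$ cancels from the constraint.

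**False values:** We claim that, for $k\le t$, $|\delta|>\Lambda^{2k}$, and $x\ge0$,
$$\Pr\big(\hat\xi^k_{c\to j}(V_j+\delta)\ge x\big)\lesssim\epsilon^x. \tag{16}$$
This is immediate if $k=0$ or $x=0$. Assume it for $k$. Independence of subtrees gives
$$\Pr\big(\hat u^k_{l\to c}(V_l+\delta)=u\big)\lesssim\epsilon^{w-u}\qquad\text{for }|\delta|>\Lambda^{2k}. \tag{17}$$
These events are independent for different $l\in\partial c\setminus j$. They are also independent of the coefficients in row $c$.

Now let $|\delta|>\Lambda^{2k+2}$ and $x>0$. Let $I_c$ be the active part of $\partial c\setminus j$, so that $\mathbb E2^{|I_c|}\le e^d$. Consider a choice $(J,(v_l))$ that gives $\hat\xi^{k+1}_{c\to j}(V_j+\delta)\ge x$.

Split $J$ into $J_0$, where $|v_l-V_l|\le\Lambda^{2k}$, and the remainder $J_1$. The definition of $\mathcal V$ forces $J_0\subseteq I_c$. For small $S$, the constraint implies
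$$\Big|\sum_{l\in I_c\setminus J_0}V_l-\delta-\sum_{l\in J_1}v_l\Big|\le2\Lambda+T\Lambda^{2k}<\Lambda^{2k+2}. \tag{18}$$

If $J_1$ is empty, (18) forces $I_c\setminus J_0$ to be nonempty. An active $V_l$ takes each value with probability at most $\epsilon$. A union bound over $J_0$ shows that this case has probability $\lesssim\epsilon$. This suffices, since we may assume $x\le1$.

Suppose instead that $|J_1|=r\ge1$. Condition on the coefficients in row $c$, and fix $J_0$. There are at most $L^r\lesssim\epsilon^{-r(w-1)}$ choices of $J_1$. By (18), each admits $\lesssim\epsilon^{-(r-1)}$ choices of values. By (17), prescribed costs $(u_l)_{l\in J_1}$ occur with probability $\lesssim\prod_l\epsilon^{w-u_l}$. The product of these three bounds is
$$\epsilon^{1-\sum_{l\in J_1}u_l}\le\epsilon^x.$$
Sum over the finitely many $r$ and costs, and over $J_0$, and then average over $I_c$. This proves (16).

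Apply (16) to the $R$ rows at the root, and sum over $\mathcal V$. Given $B_i$, the probability that $\mathcal G$ holds and some $v$ with $|v-V_i|>\Lambda^{2t}$ is accepted is
$$\lesssim\epsilon^{R-2}=S\epsilon^{R-1-w}.$$
The output has magnitude at most $\Lambda$, and $R>w+1$. So this event and $\mathcal G^c$ contribute $o(S)$ to the squared error for $B_i$.

Outside these events, an inactive root gives output 0. An active root with an accepted value gives error at most $\epsilon(\Lambda^{2t}+1)=o(1)$.

**The true value:** Condition on an active root, and explore the tree through active coefficients only. As $S\to0$, the binomial offspring counts converge in total variation to Poisson counts. Running (1) on the limiting tree produces the laws (14).

With probability tending to 1, all active values in the explored tree lie in $\mathcal V$. The probability that one of its rows has more than $T$ active children is asymptotically at most some $\rho_T$, where $\rho_T\to0$ as $T\to\infty$.

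Outside these exceptions and $\mathcal G^c$, the true active children and their values satisfy (15) at every explored row. By induction, the messages $\xi$ at the true values are at least those given by (1). Thus $V_i$ is accepted with probability at least $1-\rho-\rho_T-o(1)$.

By Cauchy–Schwarz, missed active roots contribute at most $S\sqrt{3(\rho+\rho_T+o(1))}$. Finally, $\mathbb E(X_i-B_i)^2=\sigma_0^2=o(S)$. Letting $T\to\infty$ proves the lemma. $\square$

**Proof of Theorem 2:** Choose $d\in(R/\beta,d^*)$, and choose $W$ by Lemma 4. Choose $n$ so that $1+W/n<\min(1+\eta,\beta d/R)$. Then choose $t$ so that $\sqrt{3\rho}\le\eta/2$ for every column type.

Take the largest $m$ with $nmL/R\le N$, and let the leftover columns be zero. Then $M\le(1+W/n)RN/L$ and $SL\to d$. So the matrix is $(R,\eta)$-balanced, and $M\le\beta K$ for small $S$.

For uniformly random matchings, the expected number of cycles of length at most $4t$, counting parallel edges, is $L^{O(1)}$ uniformly in $m$. Fix matchings with at most this many cycles, and set the columns on them to zero. This changes only $L^{O(1)}$ neighborhoods.

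Every neighborhood is now a tree, so CS-BP returns the local conditional means. Lemma 5 applies to the unchanged neighborhoods. Each other column has error at most $\mathbb EX_i^2\le3S$. These columns form a vanishing fraction if $N\ge S^{-C}$ with $C$ large. Hence $D\le\eta$ for small $S$. $\square$

### F. Irregular matrices

**Proof of Theorem 3(a):** The lower bound follows from (13) and $(\ast)$. Together with Theorem 2, it gives $\beta^*\ge w$.

Fix $w<w'<\beta$. On $M$ rows, draw $\mathrm{Poisson}(M/\beta)$ edges, each consisting of $R$ independent uniform rows. With probability tending to 1 as $M\to\infty$, there are at most $M/w'$ edges.

Condition on their number, and put $\gamma=wj/M\le w/w'$. The expected number of sets of $j$ edges that cover at most $wj$ rows is at most
$$\big[(e/\gamma)^{1+w}\gamma^R\big]^j.$$
For large $R$, this is at most $2^{-j}$ for all $j$. Summing over $j\ge\sqrt M$ shows that the excess is at most $w\sqrt M$ with probability tending to 1. It never exceeds $w$ times the number of edges, so its mean is $o(M)$.

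Lemma 3(a), with $d=R/\beta$, bounds this mean below by $dMP$ for every fixed point. So no fixed point has $P>0$, and Lemma 2 gives $\beta^*\le\beta$. $\square$

**Proof of Theorem 3(b):** Let $\beta_0$ be the right side of (3). Give every column intensity $S$. Lemma 3(b), (12), and $(\ast)$ prove the stated lower bound for every $\beta<\beta_0$. Theorem 2 then gives $\beta^*\ge\beta_0$.

For the reverse inequality, note that all laws $\pi_z^k$ in (14) are supported on $\{0,1\}$ when $w$ is an integer. The proof of Lemma 4 therefore needs only that nontrivial fixed points of this form have $P<0$.

At such a fixed point, let $b=\Pr(\xi=1)=e^{-d\Pr(u>0)}$. Then $g=\mathbb Eu-(1-b)/d$ and $\langle\mu,\pi\rangle=\mathbb Eu-b\Pr(u>0)$. Consequently,
$$P=\frac1R\,\mathbb E(w-\mathrm{Bin}(R,b))_+-\frac1d(1-b+b\ln b).$$
This is negative whenever $R/d>\beta_0$. So the conclusion of Theorem 2 holds for every $\beta>\beta_0$, and Theorem 1 forces $\beta^*\le\beta_0$. $\square$
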